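# Evolutionary game dynamics with environmental feedback in networks of communities: a sharp payoff condition for stable coexistence and approximate universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study replicator dynamics on undirected weighted networks of communities in which each edge carries its own environment. A depleted environment favors cooperation, and a replete one favors defection. We determine exactly for which payoffs some network supports locally stable coexistence of cooperators and defectors. The answer depends only on the signs of $R-S-T+P$ in the depleted and replete games.

If both quantities are nonnegative, every attractor on every network contains a corner of the state space. If both are positive and the restoration ratios are generic, almost every trajectory undergoes an oscillating tragedy of the commons. If either is negative, two communities with suitable parameters have a stable coexistence equilibrium, even when the well-mixed population undergoes the tragedy.

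Under the last condition, larger networks are universal. With the game held fixed, every smooth flow on a closed manifold occurs, to arbitrary accuracy and for an open set of initial conditions, as the slowly varying amplitude of small environmental oscillations. This construction needs either weak selection or a large restoration ratio, and the ratio can be the same on all edges. Slightly unequal ratios give robust chaotic attractors and arbitrarily many coexisting stable limit cycles.

**keywords**: feedback-evolving games, tragedy of the commons, networks, invariant manifolds, chaos

## 1 Introduction

When individuals alter the resource that determines their payoffs, strategies and environment evolve together. In the basic model of this feedback, due to Weitz et al. [1], cooperators restore the environment and a replete environment rewards defection. If a depleted environment rewards cooperation, a well-mixed population has three possible fates. It converges to a state in which both strategies coexist, it cycles neutrally, or it approaches a heteroclinic cycle known as the oscillating tragedy of the commons. There are no limit cycles unless one adds a mechanism such as mutation [2] or intrinsic resource dynamics [3].

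How far can population structure change this picture? The question has been examined for lattices [4] and for two interacting populations [5]. Betz, Fu, and Masuda [6] introduced a two-community model with one environment for each type of edge. In their symmetric case, stability still requires the well-mixed stability condition. In the asymmetric case, they observed multistability and apparently aperiodic oscillations numerically. They proposed extending the model to general networks, where they expected multistability to be common. Their later study [7] treats networks with binary edge environments through mean-field and pair approximations and simulations.

These studies leave two questions open. For which games can some network sustain coexistence? For those games, what long-run behavior can networks produce?

We answer both for the model of [6] on arbitrary networks, and the two answers share a threshold. Let $s_0$ and $s_1$ be the values of $R-S-T+P$ in the depleted and replete games. If $s_0,s_1\ge0$, no network supports stable coexistence. Otherwise, two suitably chosen communities support it, and suitably designed networks approximate any smooth flow in the amplitudes of small oscillations. The latter result assumes weak selection or a large restoration ratio. The second class of games contains every game that is stable in a well-mixed population, and also an open set of games for which that population undergoes the tragedy.

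Universality is known for competitive systems [8], neural networks [9], and replicator dynamics in matrix games [10]. Those constructions are free to choose nonlinearities or asymmetric interaction coefficients. Nijholt et al. [11] obtain chaos from stable units by designing a diffusive coupling. Here there are only two strategies, the game is given in advance, and the interaction rates must be nonnegative and symmetric. Overcoming these constraints is the main step of the proof.

Section 2 defines the model, and Section 3 treats the case $s_0,s_1\ge0$. Sections 4 and 5 treat the opposite case for two and for many communities, respectively. Section 6 discusses the results, and the appendices complete the proof of universality.

## 2 Model

Consider $N$ infinite communities of equal size. Players in communities $j$ and $l$ interact at rate $w_{jl}=w_{lj}\ge0$, and $w_{jj}>0$. The edges are the pairs $\{j,l\}$ with $w_{jl}>0$, including those with $j=l$. Each edge has an environment $n_{jl}\in[0,1]$ and a restoration ratio $\theta_{jl}>0$, which measures enhancement relative to degradation. By a *network* we mean a choice of $N$, $(w_{jl})$, and $(\theta_{jl})$.

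The payoff matrix on an edge in state $n$ is
$$A(n)=(1-n)\begin{pmatrix}R_0&S_0\\T_0&P_0\end{pmatrix}+n\begin{pmatrix}R_1&S_1\\T_1&P_1\end{pmatrix}.\tag{1}$$
As in [6], we assume throughout that
$$a=R_0-T_0,\quad b=S_0-P_0,\quad c=T_1-R_1,\quad d=P_1-S_1\quad\text{are positive.}\tag{2}$$
Against opponents who cooperate with probability $x$, the advantage of cooperating is
$$g(x,n)=(1-n)[ax+b(1-x)]-n[cx+d(1-x)].\tag{3}$$
Let $x_j$ be the fraction of cooperators in community $j$. The dynamics are
$$\dot x_j=x_j(1-x_j)\sum_l w_{jl}\,g(x_l,n_{jl}),\tag{4}$$
$$\dot n_{jl}=n_{jl}(1-n_{jl})\Big[(1+\theta_{jl})\frac{x_j+x_l}{2}-1\Big].\tag{5}$$
The model of [6] is the case $N=2$, $w_{11}=w_{22}=1-\delta$, $w_{12}=\delta$. The model of [1] is the case $N=1$. Its interior equilibrium is stable if $ad<bc$, and its heteroclinic cycle is stable if $ad>bc$ [1, 2].

Define
$$s_0=a-b,\qquad s_1=d-c,\qquad s(n)=\frac{\partial g}{\partial x}=(1-n)s_0+ns_1,\tag{6}$$
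so that $s_k=R_k-S_k-T_k+P_k$. The condition $\min(s_0,s_1)<0$ is strictly weaker than $ad<bc$, as the example $(a,b,c,d)=(4,1,2,1)$ shows.

The state space is the cube $[0,1]^D$, where $D$ is the number of communities plus the number of edges. All its faces are invariant. An *attractor* is a nonempty compact invariant set that uniformly attracts a neighborhood of itself in the cube. A network supports *stable coexistence* if it has an attractor on which some $x_j$ stays in $(0,1)$. We write $\operatorname{logit}x=\log[x/(1-x)]$.

## 3 General networks with $\min(s_0,s_1)\ge0$

**Theorem 1.** *Consider any network.*

*(a) If $s_0,s_1\ge0$, every attractor contains a corner of the cube. In particular, there is no stable coexistence.*

*(b) Suppose that $s_0,s_1>0$ and that $\theta_{jl}\neq1$ whenever $j\ne l$. For Lebesgue-almost every initial condition,*
$$\int_0^t\Big[\sum_jx_j(1-x_j)+\sum_{\text{edges}}n_{jl}(1-n_{jl})\Big]dt'=O(\log t)\qquad(t\to\infty).\tag{7}$$
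*Moreover, some community has $\liminf x_j=0$ and $\limsup x_j=1$, and some edge has $\liminf n_{jl}=0$.*

Part (b) is a network version of the oscillating tragedy. The state is near a corner for all but logarithmically much time, yet it never settles.

We use volume arguments, which go back to Eshel and Akin [12]. Related arguments for learning in games appear in [13, 14]. In the relative interior of any face, take the logits of the free variables as coordinates. The divergence of Eqs. (4) and (5) is then
$$\sum_jw_{jj}\,s(n_{jj})\,x_j(1-x_j)\ge0.\tag{8}$$

### 3.1 Attractors

Let $\Lambda$ be an attractor, and let $\mathcal F$ be a closed face of least dimension that meets it. Suppose that $\dim\mathcal F>0$. By minimality, $\Lambda\cap\mathcal F$ is a compact subset of the relative interior of $\mathcal F$.

A small compact neighborhood of this set in $\mathcal F$ has strictly larger volume than the set itself. Under the flow, the neighborhood stays in $\mathcal F$ and converges uniformly to $\Lambda$, hence to $\Lambda\cap\mathcal F$. Its volume must therefore fall below the initial value, contradicting Eq. (8). This proves (a).

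### 3.2 Typical trajectories

Let $I(t)$ be the integral of Eq. (8) along an interior trajectory, and let $\mathcal Q$ be a unit cube in logit coordinates. Velocities in these coordinates are bounded, so Liouville's formula gives
$$\int_{\mathcal Q}e^{I(t)}=\text{volume of the time-}t\text{ image of }\mathcal Q\le(1+Ct)^D.$$
By Markov's inequality, the subset of $\mathcal Q$ on which $I(2^k)>(D+1)\log2^k$ has measure $O(2^{-k})$. The Borel–Cantelli lemma and the monotonicity of $I$ give $I(t)=O(\log t)$ almost everywhere. Since $s_0,s_1>0$, this bounds the first sum in Eq. (7).

Fix an edge, and let $G$ be the bracket in Eq. (5). We have
$$\frac{d}{dt}(n_{jl}G)=n_{jl}(1-n_{jl})G^2+n_{jl}\dot G,\qquad|\dot G|\le C[x_j(1-x_j)+x_l(1-x_l)].$$
Hence $\int_0^tn_{jl}(1-n_{jl})G^2=O(\log t)$. By the assumption on $\theta_{jl}$, $G$ does not vanish when $x_j,x_l\in\{0,1\}$. Thus $G^2+x_j(1-x_j)+x_l(1-x_l)$ has a positive lower bound, and Eq. (7) follows.

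Suppose next that no community has both $\liminf x_j=0$ and $\limsup x_j=1$. We can then partition the communities into a set $\mathcal C$ on which $\inf_{t\ge0}x_j>0$ and a set $\mathcal D$ on which $\sup_{t\ge0}x_j<1$. The function
$$U=\sum_{j\in\mathcal C}\operatorname{logit}x_j-\sum_{j\in\mathcal D}\operatorname{logit}x_j$$
is bounded below.

By Eq. (7), the integrals of $1-x_j$ for $j\in\mathcal C$ and of $x_j$ for $j\in\mathcal D$ are $O(\log t)$. Equation (5) then shows that environments within $\mathcal C$ tend exponentially to $1$, and those within $\mathcal D$ tend exponentially to $0$. Up to errors with integral $O(\log t)$, the contributions to $\dot U$ are as follows:

- An ordered pair within $\mathcal C$ contributes $w_{jl}g(1,1)=-cw_{jl}$.
- An ordered pair within $\mathcal D$ contributes $-w_{jl}g(0,0)=-bw_{jl}$.
- An edge between the sets contributes $w_{jl}[g(0,n_{jl})-g(1,n_{jl})]=-w_{jl}s(n_{jl})$.

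Therefore $U\to-\infty$, a contradiction.

Finally, suppose that all environments stay bounded away from $0$. Then Eq. (7) gives $\int_0^t(1-n_{jl})=O(\log t)$ on every edge. Since $g(x,1)\le-\min(c,d)$, every $x_j$ tends to $0$. Equation (5) then forces every environment to $0$, again a contradiction. This proves (b). ∎

## 4 Two communities with $\min(s_0,s_1)<0$

The threshold in Theorem 1(a) is already sharp for the model of [6].

**Theorem 2.** *Suppose that $\min(s_0,s_1)<0$. There are $\delta\in(0,1)$ and $\theta_{11},\theta_{22},\theta_{12}>0$ for which the two-community model has an exponentially stable equilibrium with $x_1,x_2,n_{11},n_{22}\in(0,1)$ and $n_{12}\in\{0,1\}$.*

*Proof.* Choose $\bar n\in(0,1)$ with $s(\bar n)<0$ and $g(1,\bar n)\ne0$. Since $g(1,0)>0>g(1,1)$, there are $e\in\{0,1\}$ and $\delta\in(0,1)$ such that
$$(1-\delta)g(1,\bar n)+\delta g(1,e)=0.$$
For $j=1,2$ and small $\varepsilon>0$, put $p_j=1-j^2\varepsilon^2$ and $\theta_{jj}=1/p_j-1$. There is an equilibrium with $x_j=p_j$, $n_{12}=e$, and $n_{jj}=\bar n+O(\varepsilon^2)$.

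Let $v_j$ be the deviation of $\operatorname{logit}n_{jj}$ from equilibrium, so that $x_j-p_j=p_j\dot v_j$. In the time $\varepsilon t$, the linearization within the face $n_{12}=e$ is
$$v_j''=j^2\big[-\omega^2v_j+\varepsilon(1-\delta)s(\bar n)v_j'+\varepsilon\delta s_ev_{3-j}'\big]+O(\varepsilon^2),$$
where $\omega^2=(1-\delta)(a+c)\bar n(1-\bar n)$.

At $\varepsilon=0$, the eigenvalues $\pm i\omega$ and $\pm2i\omega$ are simple. The coupling changes the characteristic polynomial only by $O(\varepsilon^2)$. The real parts of the eigenvalues are therefore $\varepsilon j^2(1-\delta)s(\bar n)/2+O(\varepsilon^2)<0$.

The fifth eigenvalue is $(1-2e)[(1+\theta_{12})(p_1+p_2)/2-1]$. It is negative for large $\theta_{12}$ if $e=1$, and for small $\theta_{12}$ if $e=0$. ∎

The shared edge moves each community's own environment into the range where $s(n)<0$, which damps oscillations. The different frequencies keep the communities from exciting each other, as in amplitude death of coupled oscillators [15].

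## 5 General networks with $\min(s_0,s_1)<0$

Fix a closed smooth manifold $M\subset\mathbb R^m$, a smooth vector field $F$ on $M$, an integer $r\ge1$, and an accuracy $\eta\in(0,1)$. Appendix A defines normally attracting manifolds and states the facts about them that we use.

**Theorem 3.** *Suppose that $\min(s_0,s_1)<0$. Fix $\bar n\in(0,1)$ with $s(\bar n)<0$, and fix $\Delta\in[0,1)$. There is a connected network with a common total rate $w=\sum_lw_{jl}$, a common value $\theta_{jj}=\theta$, and $\theta_{jl}=(1\pm\Delta)\theta$ for $j\ne l$, that has the following property.*

*Every trajectory starting in a certain nonempty open subset of $(0,1)^D$ converges to an invariant $C^r$ manifold $\mathcal N$ with coordinates $(y,\phi)\in M\times S^1$. On $\mathcal N$, all $x_j$ and $n_{jj}$ lie in $(0,1)$, and*
$$\dot y=\alpha\varepsilon_1[F(y)+f(y,\phi)],\qquad\dot\phi=\alpha[1+h(y,\phi)],\qquad\|f\|_{C^r},\|h\|_{C^r}<\eta,\tag{9}$$
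$$\Big|\frac{n_{jj}-\bar n}{\varepsilon_2}-y_j\cos\phi\Big|<\eta\qquad(j=1,\dots,m),\tag{10}$$
*with constants $\alpha>0$ and $\varepsilon_1,\varepsilon_2\in(0,\eta)$. One may choose either of two regimes:*

- *(I) $\theta>0$ is prescribed, and $w$ is sufficiently small (weak selection).*
- *(II) $w=1$, and $\theta$ is sufficiently large.*

*If $\Delta>0$, then $\mathcal N$ is a single normally attracting manifold, on which $n_{jl}\in\{0,1\}$ for $j\ne l$. It persists, together with Eqs. (9) and (10), under sufficiently small changes of the payoffs, edge weights, and restoration ratios. If $\Delta=0$, then $\mathcal N$ lies in $(0,1)^D$ and depends on the initial condition through conserved quantities.*

Thus $m$ of the environments oscillate with signed amplitudes $y_1,\dots,y_m$, and these amplitudes approximately obey the prescribed equation. We first realize $F$ in a system of oscillators, and then build a network having that system as its amplitude equation.

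### 5.1 Damped oscillators

Consider complex amplitudes $z_0,z_1,\dots$ obeying
$$\dot z_j=(-\gamma+i\nu_j)z_j-\sum_{l\ne j}J_{jl}z_l-i|z_j|^2z_j,\tag{11}$$
where $\gamma>0$, $\nu_j\in\mathbb R$, and $J_{jl}=J_{lj}>0$. Similar equations describe radiatively coupled condensates [16].

Let $\pi$ be the nearest-point projection from a tubular neighborhood onto $M$. Where the expressions are defined, put
$$\phi=\arg z_0,\qquad y=\pi\big(\operatorname{Re}(z_1/z_0),\dots,\operatorname{Re}(z_m/z_0)\big).\tag{12}$$
We say that a system of complex amplitudes *realizes* $F$ if it has a normally attracting manifold on which $(y,\phi)$ is a $C^r$ diffeomorphism onto $M\times S^1$ and
$$\|\dot y-F(y)\|_{C^r}<\eta,\qquad|z_j-y_je^{i\phi}|<\eta\quad(1\le j\le m).$$

**Proposition 4.** *Some finite system of the form (11) realizes $F$. Moreover, the linearized flow $D_t^\parallel$ tangent to its manifold satisfies $\|(D_t^\parallel)^{-1}\|^r\le Ce^{\gamma t}$ for $t\ge0$.*

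We prove the proposition in Appendix B. Fix such a system, and fix $e\in\{0,1\}$ with $s_e<0$.

### 5.2 Construction of the network

Put
$$p=\frac1{1+\theta},\qquad\rho=g(p,0)-g(p,1),\qquad n^*=\frac{g(p,0)}\rho,\qquad\kappa=\bar n(1-\bar n).$$
Then $\rho>0$, $0<n^*<1$, and
$$g(x,n)=\rho(n^*-n)+s(n)(x-p).\tag{13}$$
We will construct a symmetric matrix $(\omega_{jl})$ whose rows all sum to a fixed number $\Omega$, and set
$$w_{jl}=\frac{\alpha^2\omega_{jl}}{(1-p)\rho\kappa},\qquad\varepsilon^2=\frac{\alpha p\,|s(\bar n)|}{2\gamma\rho\kappa}.\tag{14}$$
In regime (I), we fix $\theta$ and let $\alpha\to0$. In regime (II), we set $\alpha^2=(1-p)\rho\kappa/\Omega$, which gives $w=1$, and let $\theta\to\infty$. In both regimes $\varepsilon\to0$, and
$$\alpha=\alpha_0+O(\varepsilon^2),\qquad\alpha/\theta=O(\varepsilon^2),\qquad n^*=n_0^*+O(\varepsilon^2)$$
for constants $\alpha_0\ge0$ and $n_0^*\in(0,1)$.

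Create one *core* community for each oscillator in Eq. (11), and give it the frequency $k_j=1$. To each core community, attach four *auxiliary* communities with frequencies $k_j=2,3,4,5$ and with $\nu_j=0$. For every community, put
$$\omega_{jj}=k_j^2+2\varepsilon^2\nu_j.$$

Each edge between distinct communities receives a label $e_{jl}\in\{0,1\}$. We join any two core communities by an edge with label $e$ and weight
$$\omega_{jl}=\frac{J_{jl}\,s(\bar n)}{\gamma s_e}>0.$$
We join each core community and its four auxiliaries into a complete graph on five vertices. This graph is the union of two edge-disjoint 5-cycles. We label the edges of one cycle $1$ and those of the other $0$, and choose their weights so that every community satisfies
$$\sum_{l\ne j:\,e_{jl}=1}\omega_{jl}=n^*\Omega-\bar n\,\omega_{jj},\qquad\sum_{l\ne j:\,e_{jl}=0}\omega_{jl}=(1-n^*)\Omega-(1-\bar n)\omega_{jj}.\tag{15}$$

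On an odd cycle, the linear map from edge weights to their sums at the vertices is invertible, so Eq. (15) has a unique solution. As $\Omega\to\infty$, the weights on the two cycles are $n^*\Omega/2+O(1)$ and $(1-n^*)\Omega/2+O(1)$. Fix $\Omega$ so large that they are positive for all small $\varepsilon$. By Eq. (15), every row sum is $\Omega$.

Finally, set $\theta_{jl}=(1+\Delta)\theta$ on edges labeled $1$, and $\theta_{jl}=(1-\Delta)\theta$ on edges labeled $0$. Let $\mathcal F$ be the face on which $n_{jl}=e_{jl}$ for all edges with $j\ne l$.

### 5.3 Amplitude equations on the face

Put $v_j=\operatorname{logit}n_{jj}-\operatorname{logit}\bar n$. Equation (5) gives $x_j=p(1+\dot v_j)$. We also have $n_{jj}-\bar n=\kappa\psi(v_j)$, where
$$\psi(v)=v+\psi_2v^2+\psi_3v^3+\cdots,\qquad\psi_2=\frac{1-2\bar n}2,\qquad\psi_3=\frac{1-6\kappa}6.$$
On $\mathcal F$, Eq. (15) implies $\sum_l\omega_{jl}(n^*-n_{jl})=-\omega_{jj}\kappa\psi(v_j)$. Let primes denote derivatives with respect to $\alpha t$. By Eqs. (13) and (14), Eq. (4) is exactly
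$$v_j''=(1+\alpha v_j')\Big(1-\frac\alpha\theta v_j'\Big)\Big[-\omega_{jj}\psi(v_j)+2\gamma\varepsilon^2\sum_l\omega_{jl}\frac{s(n_{jl})}{|s(\bar n)|}v_l'\Big].\tag{16}$$

Substituting $v_j=\varepsilon V_j$ gives
$$V_j''=-k_j^2(1+\varepsilon\alpha_0V_j')(V_j+\varepsilon\psi_2V_j^2+\varepsilon^2\psi_3V_j^3)+2\varepsilon^2\Big[-\nu_jV_j+\sum_lE_{jl}V_l'\Big]+O(\varepsilon^3).\tag{17}$$
The $E_{jl}$ are constants that vanish for nonadjacent communities. They satisfy $E_{jj}=-k_j^2\gamma$, and $E_{jl}=-J_{jl}$ for distinct core communities. Here and below, remainders are uniform on bounded sets, together with their derivatives of any fixed order.

Put $Z_j=V_j-iV_j'/k_j$, so that $Z_j'=ik_jZ_j+O(\varepsilon)$. The nonlinear terms in the equation for $Z=Z_j$ are
$$k_j\big[\varepsilon(f_{20}Z^2+f_{11}Z\bar Z+f_{02}\bar Z^2)+\varepsilon^2(f_{21}Z^2\bar Z+\text{other cubic monomials in }Z,\bar Z)\big]+O(\varepsilon^3),$$
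where
$$f_{20}=\frac{i(\psi_2+ik_j\alpha_0)}4,\quad f_{11}=\frac{i\psi_2}2,\quad f_{02}=\frac{i(\psi_2-ik_j\alpha_0)}4,\quad f_{21}=\frac{i(3\psi_3+ik_j\alpha_0\psi_2)}8.$$

We apply the usual normal-form procedure [17]. Replacing $Z$ by $Z+i\varepsilon(-f_{20}Z^2+f_{11}Z\bar Z+f_{02}\bar Z^2/3)$ removes the quadratic terms. It changes $f_{21}$ into
$$f_{21}+i\Big(f_{20}f_{11}-|f_{11}|^2-\frac23|f_{02}|^2\Big)=i\Big(\frac{3\psi_3}8-\frac{5\psi_2^2}{12}-\frac{k_j^2\alpha_0^2}{24}\Big)=-i\beta_j,$$
where
$$\beta_j=\frac{1-\kappa+k_j^2\alpha_0^2}{24}>0.\tag{18}$$
This coefficient never vanishes, which is why no genericity assumption on the game is needed.

A further polynomial change of order $\varepsilon^2$ removes the nonresonant terms of that order. In equation $j$, the remaining monomials are $|Z_j|^2Z_j$ and those $Z_l$ with $k_l=k_j$. No auxiliary community is adjacent to another community of its own frequency, so the auxiliaries decouple at this order.

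Let $\beta$ be the value of $\beta_j$ on the core. Multiply the new coordinates by $\sqrt\beta$ and call them $z_j$. In the slow time $\sigma=\alpha\varepsilon^2t$, we obtain
$$\frac{dz_j}{d\sigma}=\frac{ik_j}{\varepsilon^2}z_j+G_j(z)+O(\varepsilon).\tag{19}$$
For a core community, $G_j$ is the right-hand side of Eq. (11). For an auxiliary community,
$$G_j=-k_j^2\gamma z_j-ik_j(\beta_j/\beta)|z_j|^2z_j.$$

Take the manifold of Proposition 4 and set the auxiliary amplitudes to zero. Since $k_j^2\gamma\ge4\gamma$ for the auxiliaries, the resulting manifold $\mathcal N_0$ is normally attracting for $G$.

### 5.4 The invariant manifold

The field $G$ commutes with the rotations $z_j\mapsto e^{ik_j\vartheta}z_j$. In the rotating coordinates $e^{-ik_j\sigma/\varepsilon^2}z_j$, Eq. (19) is therefore an $O(\varepsilon)$ perturbation of $G$, uniformly in $\sigma$.

Choose multiples $\sigma_\varepsilon$ of $2\pi\varepsilon^2$ that tend to $1$. At time $\sigma_\varepsilon$, the rotating and fixed coordinates agree. Hence the time-$\sigma_\varepsilon$ map of Eq. (19) converges in $C^r$, near $\mathcal N_0$, to the time-one map of $G$.

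By fact (P) of Appendix A, this map has a normally attracting manifold $\mathcal N$ that converges to $\mathcal N_0$ in $C^r$. It is the largest invariant set in a fixed neighborhood of $\mathcal N_0$. The flow of the autonomous equation (19) commutes with the map. Its short-time images of $\mathcal N$ are thus invariant sets in that neighborhood, and so lie in $\mathcal N$. Therefore $\mathcal N$ is invariant under the flow and normally attracting within $\mathcal F$.

The rotation term in Eq. (19) leaves $y$ unchanged and advances $\phi$ at rate $\varepsilon^{-2}$. For small $\varepsilon$, Eq. (9) follows with $\varepsilon_1=\varepsilon^2$ and $h=O(\varepsilon^2)$. Moreover,
$$n_{jj}-\bar n=\frac{\kappa\varepsilon}{\sqrt\beta}\big[\operatorname{Re}z_j+O(\varepsilon)\big],\qquad x_j=p[1+O(\varepsilon)].$$
This gives Eq. (10) with $\varepsilon_2=\kappa\varepsilon/\sqrt\beta$, and shows that $x_j,n_{jj}\in(0,1)$.

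### 5.5 Environments between communities

For an edge labeled $0$, define
$$\xi_{jl}=\frac{n_{jl}}{1-n_{jl}}\exp\Big[-\frac{1+\theta_{jl}}{2(1+\theta)}(v_j+v_l)\Big].$$
For an edge labeled $1$, let $\xi_{jl}$ be the reciprocal of this expression. Near $\mathcal N$, the $\xi_{jl}$ are smooth coordinates transverse to $\mathcal F$, and they vanish on $\mathcal F$. Equation (5) and $x_j=p(1+\dot v_j)$ give the exact identity
$$\dot\xi_{jl}=-\Delta(1-p)\,\xi_{jl}.\tag{20}$$

Suppose that $\Delta>0$. The inverse derivative of the time-$\sigma_\varepsilon$ map is bounded on $\mathcal N$, uniformly in $\varepsilon$. Tangential contraction rates are therefore $O(\alpha\varepsilon^2)$ in the original time, whereas $\Delta(1-p)$ stays bounded away from zero. By fact (T) of Appendix A, $\mathcal N$ is normally attracting in the full space for small $\varepsilon$. Fact (P) gives its open basin and its persistence. The perturbed manifold remains in $\mathcal F$, by (P) applied within that invariant face and by uniqueness.

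Suppose instead that $\Delta=0$, and fix a small $\varepsilon$. The $\xi_{jl}$ are now conserved. Near $\mathcal N$, a level set on which they are all small and positive lies in $(0,1)^D$. The vector field on it is a small smooth perturbation of that on $\mathcal F$. By (P), each such level set contains a manifold satisfying Eqs. (9) and (10), which attracts a neighborhood independent of the level. The union of these neighborhoods is open in $(0,1)^D$. This proves Theorem 3. ∎

### 5.6 Limit cycles and chaos

**Corollary 5.** *Suppose that $\min(s_0,s_1)<0$ and $0<\Delta<1$. In either regime of Theorem 3, the following hold.*

*(a) For every $K$, some connected network has at least $K$ exponentially stable limit cycles.*

*(b) Some connected network has an attractor on which every trajectory has a positive Lyapunov exponent.*

*On these sets, both strategies coexist in every community. Both properties persist under sufficiently small changes of the parameters.*

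*Proof.* Take $r=1$, and use $\sigma=\varepsilon_1\phi$ as time on $\mathcal N$. Then
$$\frac{dy}{d\sigma}=\frac{F+f}{1+h}.$$
This field is periodic in $\sigma$. As a function of $y$, it is $O(\eta)$-close to $F$ in $C^1$, uniformly in $\sigma$.

For (a), let $M$ be a circle with angle $\vartheta$, and let $F=-\sin(K\vartheta)\,\partial_\vartheta$. For small $\eta$, each of the $K$ sinks has a forward-invariant interval on which the perturbed field has negative derivative. The period map contracts each interval, giving $K$ distinct stable periodic orbits. Normal attraction makes them stable in the full space.

For (b), let $F$ generate an Anosov flow, such as the suspension of a hyperbolic automorphism of the two-torus. For some $\tau>0$, its time-$\tau$ map strictly preserves an unstable cone field and expands the vectors in it by a factor greater than $2$. These conditions are open in $C^1$, so for small $\eta$ they hold for every time-$\tau$ transition map of the perturbed equation. Vectors in the cones thus grow exponentially along every trajectory.

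These vectors are bounded projections, along the flow direction, of tangent vectors evolving under the original flow. Since $\dot\phi$ lies between positive constants, their growth is also exponential in $t$.

Persistence follows from Theorem 3. ∎

## 6 Discussion

Under Eq. (2), Theorems 1–3 and Corollary 5 show that the following statements are equivalent:

1. At least one of the two games has $R+P<S+T$.
2. Some network supports stable coexistence.
3. Some two-community network has a stable coexistence equilibrium.
4. Some network has a chaotic attractor on which both strategies coexist in every community.
5. Every smooth flow on a closed manifold is approximated, in the sense of Theorem 3, on a normally attracting manifold of some network.

The inequality $ad<bc$ governs both the well-mixed model [1] and the symmetric equilibria of [6]. On general networks, it is neither necessary for stable coexistence nor sufficient for convergence to an equilibrium. When $ad>bc$ but $\min(s_0,s_1)<0$, the case $\Delta=0$ of Theorem 3 shows that the interaction rates alone can avert the tragedy for an open set of initial conditions. Every strategy frequency and every environment then stays away from $0$ and $1$.

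The numerical example of [6] has $(a,b,c,d)=(2,1,5,2)$, so $s_1=-3$ and it lies on the universal side. The widely used family with $a=c$ and $b=d$ [1, 5] has closed orbits in a well-mixed population. It satisfies $s_1=-s_0$, so it too lies on the universal side unless $a=b$.

Theorem 3 describes what networks can do, and it does not say what a typical network does. Its networks are large and designed, its oscillations are small, and its basins are only shown to be open. Whether the irregular oscillations reported in [6] for two communities are chaotic is not settled here. It also remains to determine whether unweighted networks are universal, and whether universality holds when $w$ and $\theta$ are both prescribed.

## Appendix A. Normally attracting manifolds

Let $\mathcal N$ be a compact invariant $C^r$ manifold without boundary. The linearized flow induces maps $D_t^\parallel$ on its tangent spaces and $D_t^\perp$ on the quotient normal spaces. We call $\mathcal N$ *normally attracting* if there are $C,\lambda_0>0$ such that, at every point of $\mathcal N$,
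$$\|D_t^\perp\|\,\|(D_t^\parallel)^{-1}\|^k\le Ce^{-\lambda_0t}\qquad(t\ge0,\ 0\le k\le r).\tag{21}$$
For a manifold on a face of the cube, we regard Eqs. (4) and (5) as defined on $\mathbb R^D$.

**(P) Persistence** ([18]; [19, Theorem 4.1]). A normally attracting manifold has a neighborhood $U$ with the following property. Every sufficiently $C^r$-close vector field has a normally attracting manifold that uniformly attracts $U$ and is the largest invariant set in $U$. This manifold tends to $\mathcal N$ in $C^r$ as the perturbation vanishes. The same holds for maps that are $C^r$-close to the time-one map.

**(T) Triangular systems.** If $D_t^\perp$ is block triangular and both diagonal blocks satisfy Eq. (21), then so does $D_t^\perp$. Indeed, variation of constants and the submultiplicativity of $\|(D_t^\parallel)^{-1}\|$ along trajectories give the bound for the off-diagonal block with an extra factor $O(1+t)$. Decreasing $\lambda_0$ absorbs this factor.

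**Lemma 6.** *Consider the smooth system*
$$\dot u=X(u,\zeta,\mu),\qquad\mu\dot\zeta=W(u,\zeta,\mu),$$
*where one component of $u$ may be an angle. Suppose that $W(u,\zeta_0(u),0)=0$ for a smooth function $\zeta_0$, and that all eigenvalues of $D_\zeta W$ at these points have negative real parts. Suppose also that the reduced system $\dot u=X(u,\zeta_0(u),0)$ has a normally attracting manifold $\mathcal N$. Then the following hold as $\mu\downarrow0$.*

1. *The full system has a normally attracting manifold $\mathcal N_\mu$ that converges in $C^r$ to the graph of $\zeta_0$ over $\mathcal N$.*
2. *For any smooth function $\Pi(u,\zeta)$ defined near this graph, the restrictions of $\Pi$ and $\dot\Pi$ to $\mathcal N_\mu$ converge in $C^r$ to $\Pi(u,\zeta_0(u))$ and its derivative along the reduced system.*
3. *On $\mathcal N_\mu$, we have $\|(D_t^\parallel)^{-1}\|\le Ce^{C't}$, with $C'$ independent of $\mu$.*

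*Proof.* Fenichel's slow-manifold theorem [20, Theorem 9.1] gives a locally invariant graph $\zeta=\zeta_\mu(u)$ over a compact neighborhood of $\mathcal N$. It satisfies $\zeta_\mu\to\zeta_0$ in $C^{r+1}$, and the linearized flow normal to it contracts at a rate of order $1/\mu$.

The field on this graph converges in $C^r$ to the reduced field. Fact (P) therefore gives $\mathcal N_\mu$ within the graph, and Gronwall's inequality gives assertion 3. The contraction toward the graph dominates the tangential rates, so (T) gives assertion 1. Assertion 2 holds because $\Pi(u,\zeta_\mu(u))$ converges in $C^{r+1}$. ∎

In particular, the property of realizing $F$ passes from the reduced system to the full system for small $\mu$, provided that their first $m+1$ amplitudes agree on the graph of $\zeta_0$.

## Appendix B. Proof of Proposition 4

We follow the general strategy of realizing vector fields on invariant manifolds, due to Poláčik and developed in [9]. Each of the five steps applies Lemma 6 once. The parameters of one step are fixed before the next begins, so we reuse the symbols $\lambda$ and $\mu$.

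### B.1 Quadratic vector fields

On a tubular neighborhood of $M$, consider
$$\dot Y=F(\pi Y)-\lambda(Y-\pi Y).$$
The second term multiplies $D_t^\perp$ by $e^{-\lambda t}$ and leaves $D_t^\parallel$ unchanged. Thus $M$ is normally attracting for large $\lambda$. Approximate this field in $C^r$ by a polynomial field, and apply (P).

We reduce the degree to two by introducing variables for monomials (cf. [21]). For each monomial $Y^{\mathbf k}$ of degree between $2$ and the degree of the field, fix a factorization $Y^{\mathbf k}=Y_jY^{\mathbf k'}$ and add the equation
$$\mu\dot Y_{\mathbf k}=Y_jY_{\mathbf k'}-Y_{\mathbf k}.$$
Variables of degree one are the original coordinates. In the original equations, replace each monomial by its variable. The fast Jacobian is triangular with diagonal entries $-1$, and the reduced system is the polynomial field.

By Lemma 6, we obtain a real field $Q$ of degree at most two on some $\mathbb R^q$, with a normally attracting manifold $\mathcal N_Q$. On this manifold, $y=\pi(Y_1,\dots,Y_m)$ is a $C^r$ diffeomorphism onto $M$, and
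$$\|\dot y-F(y)\|_{C^r}<\eta,\qquad|Y_j-y_j|<\eta\quad(1\le j\le m).$$

### B.2 Cubic systems with a complex potential

Let $u=(u_0,\dots,u_q)\in\mathbb C^{q+1}$, and write $\partial_j=\partial/\partial u_j$ with $\bar u$ held fixed. A *$(3,1)$-polynomial* is a complex linear combination of the monomials $u_ju_ku_l\bar u_h$. We realize $F$ by a system
$$\Gamma\dot u=\Sigma u+\partial\Phi,\tag{22}$$
where $\Gamma$ and $\Sigma$ are diagonal, $\Gamma$ is invertible, and $\Phi$ is a $(3,1)$-polynomial.

Put $\hat Q(u)=u_0^2\,Q(u_1/u_0,\dots,u_q/u_0)$, which is a homogeneous quadratic map, and put
$$\Psi=\lambda u_0^2\sum_{k=1}^qu_k\bar u_k+\sum_{k=1}^q(\bar u_0u_k-u_0\bar u_k)\hat Q_k(u).$$
Consider the system
$$\dot u_0=\lambda(1-|u_0|^2)u_0+\lambda^{-2}\partial_0\Psi,\qquad\dot u_j=-\lambda u_j+\partial_j\Psi\quad(j\ge1).$$
It has the form (22), with
$$\Gamma=\operatorname{diag}(\lambda^2,1,\dots,1),\qquad\Sigma=\operatorname{diag}(\lambda^3,-\lambda,\dots,-\lambda),\qquad\Phi=\Psi-\tfrac13\lambda^3u_0^3\bar u_0.$$
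The terms of order $\lambda$ damp the part of $u_j$ that is out of phase with $u_0$, as in a parametric amplifier.

Write $u_0=\varrho e^{i\phi}$ and $\bar u_0u_j=Y_j+i\zeta_j$, with $Y_j$ and $\zeta_j$ real. Direct differentiation gives
$$\dot\varrho=\lambda(1-\varrho^2)\varrho+O(\lambda^{-1}),\qquad\dot\phi=O(\lambda^{-1}),$$
$$\dot Y_j+i\dot\zeta_j=-2i\lambda\varrho^2\zeta_j+\bar u_0^2\hat Q_j+2i\bar u_0\sum_k\zeta_k\partial_j\hat Q_k+O(\lambda^{-1}).$$
With $\mu=1/\lambda$, the fast variables $(\varrho,\zeta)$ have the equilibrium $(1,0)$, with Jacobian $-2I$. There, $u_0=e^{i\phi}$, $u_j=Y_je^{i\phi}$, and $\bar u_0^2\hat Q(u)=Q(Y)$.

The reduced system is therefore $\dot Y=Q(Y)$, $\dot\phi=0$, for which $\mathcal N_Q\times S^1$ is normally attracting. By Lemma 6, Eq. (22) realizes $F$ for large $\lambda$.

### B.3 Oscillators with complex symmetric coupling

Let $\mathcal K(z)$ have components $-i|z_j|^2z_j$. We next realize $F$ by a system
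$$\dot z=Lz+\mathcal K(z),\qquad L=L^\top,\tag{23}$$
where $L$ is complex and $\top$ denotes transposition without conjugation.

**Claim.** *Every pair consisting of a complex quadratic form in $u$ and a $(3,1)$-polynomial is a finite sum of pairs $(\ell^2,\ell^3\bar\ell)$, where each $\ell$ is a complex linear form in $u$.*

Replacing $\ell$ by $\sqrt\tau\,\ell$, with $\tau\in\mathbb C$, multiplies the two entries by $\tau$ and $\tau|\tau|$, respectively. Summing over the three values $2\tau,-\tau,-\tau$ gives $(0,2\tau|\tau|\ell^3\bar\ell)$. Summing over $2\tau$ and four copies of $-\tau$ gives $(-2\tau\ell^2,0)$. We thus obtain all complex multiples of $(\ell^2,0)$ and of $(0,\ell^3\bar\ell)$.

The squares $\ell^2$ span the quadratic forms. The products $\ell^3\bar\ell$ span the $(3,1)$-polynomials. Indeed, a linear functional that annihilates them gives an identically zero polynomial in the coefficients of $\ell$ and their conjugates, so it annihilates every monomial. This proves the claim.

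Choose linear forms $\ell_h$ with
$$\sum_h\ell_h^2=u^\top\Gamma u,\qquad\sum_h\ell_h^3\bar\ell_h=3i\Phi.$$
We can require $\ell_j=u_j$ for $0\le j\le m$ by first subtracting these terms from the right-hand sides. Let $B$ be the matrix with $(Bu)_h=\ell_h(u)$. Then
$$B^\top B=\Gamma,\qquad B^\top\mathcal K(Bu)=\partial\Phi.$$

Put $C=\Gamma^{-1}B^\top$, so that $CB=I$, and define the symmetric matrix
$$L=-\lambda(I-BC)+C^\top\Sigma C.$$
Decompose $z=Bu+\zeta$, where $u=Cz$ and $\zeta\in\ker C$. Equation (23) becomes
$$\Gamma\dot u=\Sigma u+B^\top\mathcal K(Bu+\zeta),\qquad\dot\zeta=-\lambda\zeta+(I-BC)\mathcal K(Bu+\zeta).$$
The reduced system, at $\zeta=0$, is Eq. (22). There, $z_j=u_j$ for $0\le j\le m$. By Lemma 6, Eq. (23) realizes $F$ for large $\lambda$.

### B.4 Real symmetric coupling

By the spectral theorem, $\operatorname{Im}L=\sum_h\chi_h\mathbf b_h\mathbf b_h^\top$, with real vectors $\mathbf b_h$ and signs $\chi_h=\pm1$. Put $H_0=\operatorname{Re}L-\sum_h\mathbf b_h\mathbf b_h^\top$. Add one oscillator $\zeta_h$ for each term:
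$$\dot z=H_0z+\lambda\sum_h\mathbf b_h\zeta_h+\mathcal K(z),\qquad\dot\zeta_h=-\frac{\lambda^2}2(1-i\chi_h)\zeta_h+\lambda\mathbf b_h^\top z+\mathcal K(\zeta_h).$$
Take $\mu=\lambda^{-2}$ and the fast variables $\tilde\zeta_h=\lambda\zeta_h$. They satisfy
$$\mu\frac{d\tilde\zeta_h}{dt}=-\frac{1-i\chi_h}2\tilde\zeta_h+\mathbf b_h^\top z+\mu^2\mathcal K(\tilde\zeta_h).$$
At $\mu=0$, the stable equilibrium is $\tilde\zeta_h=(1+i\chi_h)\mathbf b_h^\top z$, and the reduced system is Eq. (23).

By Lemma 6, and after relabeling, $F$ is realized by
$$\dot z=(H+i\nu)z+\mathcal K(z),\tag{24}$$
where $H$ is real symmetric and $\nu$ is real diagonal.

### B.5 Positive coupling and equal damping

We finally replace each oscillator by a pair that will oscillate in antiphase. Let $J^+$ have zero diagonal and off-diagonal entries $|H_{jl}|+1$, and put $J^-=\gamma I+H+J^+$. For large $\gamma$, all entries of $J^-$ are positive. The doubled system
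$$\dot z^\pm=(-\gamma I+i\nu)z^\pm-J^+z^\pm-J^-z^\mp+\mathcal K(z^\pm)$$
then has the form (11).

In the variables $z=(z^+-z^-)/2$ and $\zeta=(z^++z^-)/2$, it reads
$$\dot z=(H+i\nu)z+\tfrac12[\mathcal K(\zeta+z)-\mathcal K(\zeta-z)],$$
$$\dot\zeta=-2\gamma\zeta+(i\nu-H-2J^+)\zeta+\tfrac12[\mathcal K(\zeta+z)+\mathcal K(\zeta-z)].$$
Take $\mu=1/\gamma$. Since $\mathcal K$ is odd, the reduced system at $\zeta=0$ is Eq. (24), and there $z^+=z$. By Lemma 6, the doubled system, with $z^+$ listed first, realizes $F$ for large $\gamma$. Assertion 3 of the lemma gives $\|(D_t^\parallel)^{-1}\|^r\le Ce^{\gamma t}$ once $\gamma\ge rC'$. This proves Proposition 4. ∎
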